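# Partitioning for Parallel Matrix-Matrix Multiplication with Four and Five Heterogeneous Processors: The Minimum Volume of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a square matrix product is divided among processors in proportion to their speeds, the shapes of the parts determine the total volume of communication. The best shapes are known for two and three processors. This paper determines them for four and five processors of arbitrary speeds, with no assumption that the parts are rectangular or connected. We use the standard model in which all three matrices have the same partition and cuts may be placed at real coordinates. For four processors the optimum is the least of seven closed expressions, and each of the seven is needed. For five processors it is attained by one of thirteen explicit forms, each with at most three real parameters.

Two further results hold for any number $p$ of processors. Some optimal partition lies on a $p\times p$ grid with unequal spacings. If the better of the two classical shapes, extended by squares, has volume at most $(4-2\sqrt2)N^2$ on $N\times N$ matrices, then it is optimal.

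*Keywords*—Parallel Matrix Multiplication; Matrix Partitioning; Heterogeneous Computing; Communication Volume

## I. INTRODUCTION

In parallel Matrix-Matrix Multiplication (MMM), load balancing fixes how many elements each processor owns. It does not fix which elements, and that choice decides how much data must move.

Early work gave each processor a rectangle [2], [3]. Finding the best such partition is NP-hard for an arbitrary number of processors [3]. Becker and Lastovetsky [4] observed that a slow processor may do better with a square in a corner. DeFlumere, Lastovetsky and Becker [1] then proved that for two processors no partition improves on both this Square-Corner and the Straight-Line. Their *push* technique was carried to three processors in [5], [6], where the optimal shapes are the Square-Corner, the Square-Rectangle and the Block-Rectangle.

For more processors there are approximation algorithms, with ratio $5/4$ for rectangles [7] and $2/\sqrt3$ for general zones [8]. We know of no exact solution for arbitrary speeds beyond three processors.

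This paper makes three contributions, all for the total volume of communication on square matrices.

1) For four processors, we give the optimum in closed form (Theorem 4.1). One of the required shapes, the Step, has two zones whose enclosing rectangles overlap without being nested.
2) For five processors, we prove that one of thirteen explicit forms is always optimal (Theorem 3.1).
3) For every number of processors, we extend the two-shape theorem of [1] up to a sharp cost threshold (Theorem 6.1), and reduce the general problem to finitely many grid patterns (Theorem 6.2).

The attention to clean rows comes from [1], and the cost function from [3], [8]. We do not use the push. We instead count the processors in each row and column, and show that a cheap partition admits only a few patterns of incidence.

Section II gives the model and the canonical forms. Section III states the central theorem and its main components. Sections IV and V complete the proof for four and five processors. Section VI treats arbitrary numbers of processors, and Section VII concludes.

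## II. THEORETICAL RESULTS

### A. Mathematical Model

We assume the following.

1) The two factors and the product are $N\times N$ and have the same partition. Processor $i$ owns a fraction $s_i>0$ proportional to its speed, with $\sum_i s_i=1$.
2) All pairs of processors are linked with equal bandwidth, and latency is ignored.
3) The matrix is scaled to the unit square. A *partition* cuts the square into finitely many rows and columns of positive real thickness. It assigns each cell to a processor, so that processor $i$ receives area $s_i$.

Every assignment of matrix elements is a partition in this sense, so our lower bounds hold for every $N$. Conversely, rounding the cuts of a fixed partition changes the loads, and increases the volume, by at most $O(N)$ elements.

We write $q_i=\sqrt{s_i}$, $s(J)=\sum_{i\in J}s_i$, $s_{cd}=s_c+s_d$, and so on. The letters $a,b,c,d,e$ denote distinct processors in any order. Numerical indices are sorted, with $s_1\ge s_2\ge\cdots$. Once $a$ is chosen, we put
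$$\sigma=1-s_a,\qquad Q=\sum_{i\ne a}q_i .$$

### B. Partition Metrics

The *width* $w_i$ is the total thickness of the columns containing $i$. The *height* $h_i$ is that of the rows containing $i$. Thus $\sum w_i$ is the average number of processors in a column, and $\sum h_i$ is the average number in a row.

A matrix row or column shared by $k$ processors causes $(k-1)N$ transfers. The total volume is therefore
$$N^2(C-2),\qquad\text{where } C=\sum_i(w_i+h_i). \tag{1}$$
We call $C$ the *cost*. It is unchanged by transposition. Always
$$w_ih_i\ge s_i,\qquad w_i+h_i\ge 2q_i. \tag{2}$$
Every row shares a processor with every column. In particular, the widths of the processors in any row sum to at least 1.

### C. Canonical Forms

For a nonempty set $J$ of processors, define
$$\phi(J)=\min_{x_i>0}\Big(\sum_{i\in J}x_i-\min_{i\in J}x_i\Big)\sum_{i\in J}\frac{s_i}{x_i}. \tag{3}$$
This is nondecreasing in each $s_i$, and it is zero when $|J|=1$.

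**Theorem 2.1 (Row Function):** Let $k=|J|\ge2$. Let $L$ consist of the $\ell$ slowest members of $J$, where $\ell$ is the largest number for which $(\ell-1)\max_{i\in L}s_i\le s(L)$. Then $\ell\ge2$ and
$$\sqrt{\phi(J)}=\sum_{i\in J\setminus L}q_i+\sqrt{(\ell-1)s(L)}. \tag{4}$$
A minimizer is $x_i=\sqrt{s(L)/(\ell-1)}$ on $L$ and $x_i=q_i$ elsewhere. Moreover, if $q_i\ge m>0$ for all $i\in J$, then
$$\sqrt{\phi(J)}\le\sum_{i\in J}q_i-\big(k-\sqrt{k(k-1)}\big)m. \tag{5}$$

*Proof:* The defining condition holds for $\ell=2$. By maximality of $\ell$, the stated $x$ takes its minimum on $L$. Both factors in (3) then equal the right side of (4).

Conversely, put $\lambda_i=(\ell-1)s_i/s(L)$ on $L$ and $\lambda_i=1$ elsewhere. The numbers $1-\lambda_i$ are nonnegative and sum to 1, so $\sum x_i-\min x_i\ge\sum\lambda_ix_i$ for every $x$. Cauchy–Schwarz gives $\sqrt{\phi(J)}\ge\sum\sqrt{\lambda_is_i}$, which proves (4).

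For (5), take $\kappa=\sqrt{k/(k-1)}$ and $x_i=\max(q_i,\kappa m)$. Then
$$2\sqrt{\phi(J)}\le\sum\Big(x_i+\frac{s_i}{x_i}\Big)-\kappa m\le 2\sum q_i+\frac{k(\kappa-1)^2}{\kappa}m-\kappa m,$$
and this simplifies to (5). ∎

In particular, $\phi(\{c,d\})=s_{cd}$.

In each form below, the *host* $a$ receives whatever area is left. Every other processor $i$ not named in the form receives a square inside the host's zone, and $2q_i$ is added to the stated *value*.

1) **Whole.** Only the host is named. The value is $2$.

2) **Row$(J)$**, with $a\notin J\ne\emptyset$. The members of $J$ are rectangles side by side along the entire bottom edge. Their heights are proportional to the minimizer in (3). The value is $3+\phi(J)$.

3) **Stack$(b;J)$**, with $a,b\notin J$, $|J|\ge2$ and a parameter $H\ge s_b+s(J)$. The members of $J$ are rectangles piled against the left edge to height $H$. Their widths are proportional to the minimizer in (3). Processor $b$ fills the free area from the bottom up. The value is $3+H+\phi(J)/H$.

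4) **Tower**, with a parameter $h\ge\sigma$. Rectangles $d,e$ of common width $s_{de}/h$ are piled to height $h$. Rectangles $b,c$ share the remaining width and have common height $t=s_{bc}/(1-s_{de}/h)\le h$. The value is $3+h+t+s_{de}/h$.

5) **Notch**, with parameters $h_d,h_e>0$. Put $t=h_d+h_e$, $w_c=s_c/t$, $w_d=s_d/h_d$ and $w_e=s_e/h_e$. We require $t\le\sigma$, $w_e\le w_d\le1-w_c$ and $w_c+w_e<1$. Rectangle $c$ stands in the bottom left corner, and $e,d$ are piled against it. Processor $b$ takes the remaining area below height $t$, together with a rectangle of width $1-w_c-w_e$ above it at the right edge. The value is
$$3+2t+w_d+\frac{\sigma-t}{1-w_c-w_e}.$$

6) **Plinth**, with parameters $h_c,h_d,h_e>0$ and $w_i=s_i/h_i$. We require $w_d+w_e\le1$ and
$$s_{bc}\le h_c+(1-w_d-w_e)\min(h_d,h_e).$$
Rectangle $c$ stands in the bottom left corner. Rectangles $d,e$ stand side by side at height $h_c$, starting from the left edge. Processor $b$ fills the free area from the bottom up. The value is $3+h_c+h_d+h_e+\max(w_c,w_d+w_e)$.

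7) **Two-Two.** There are two vertical strips, each cut horizontally into two rectangles. The value is $4$.

8) **Two-Three.** One vertical strip is cut horizontally into $a,b$, and the other into $c,d,e$. The value is $4+s_{cde}$.

9) **Split.** One vertical strip is cut horizontally into $b,c$. In the other, $a$ lies above $d,e$, which are side by side with equal heights. The value is $4+s_{de}/s_{ade}$.

```
aaaaa   aaaaa   aaaaa   aaaaa   aaaaa   bbaaa
aaaaa   aaaaa   aaaad   aabbb   daaaa   bbaaa
bbbaa   ddbbb   bbccd   cddbb   debbb   ccaaa
bbbcd   ccbbb   bbcce   cebbb   ccbbb   ccdde
 Row    Stack   Tower   Notch   Plinth  Split
```
*Figure 1. Some canonical forms, not to scale.*

Counting the sizes of $J$ separately, there are six forms for $p=4$ and thirteen for $p=5$. Items 4, 5, 6, 8 and 9 occur only for $p=5$.

The value is defined whether or not the drawing fits in the unit square. When it fits, adding widths and heights shows that the cost is at most the value. For Stack and Plinth, note that the heights of $a$ and $b$ sum to at most 1. The constraint keeps $b$ out of the leftmost columns, of width $\min_Jw_i$ and $\min(w_c,w_d+w_e)$ respectively.

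Let $M$ be the least value over all forms, labellings and parameters. It is attained, since the parameters giving value at most 5 form compact sets. (In the Notch, if the denominator tends to 0, the numerator tends to $s_b>0$.) From the list,
$$M\le4\ \ (p=4),\qquad M\le4+2q_e,\quad M\le4+s_{cde}\ \ (p=5) \tag{6}$$
for every labelling. For $p=5$, the Tower also gives
$$M\le3+2h+s_{de}/h\qquad\text{for all }h\ge\sigma. \tag{7}$$

## III. SERIAL COMMUNICATION WITH BARRIER - SCB

Under SCB, all transfers are made one after another before computation starts. With the loads fixed, minimizing the execution time means minimizing (1).

**Theorem 3.1 (Arbitrary Partition):** For four or five processors of any speeds, no partition has cost below $M$, and one of the canonical forms is a partition of cost $M$.

We first bound $M$ and show that a best form fits in the square. We then rule out a *counterexample*, meaning a partition with $C<M$.

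**Theorem 3.2 (Host Bound):** For $p=5$ and every choice of $a$, we have $M\le3+Q$.

*Proof:* Write $Q=1+\delta$, and label so that $q_b\ge q_c\ge q_d\ge q_e$. If $\delta\le0$, use Whole. If $\delta\ge2q_e$, use (6). Assume now that $0<\delta<2q_e$.

*Case 1: $q_e\ge\delta$.* Then $\delta\le1/3$. By (5),
$$\phi(\{b,c,d,e\})\le\big(1+(2\sqrt3-3)\delta\big)^2\le1+\delta.$$
The last inequality follows from convexity, since equality holds at $\delta=0$ and $\delta=1/3$. Use Row$(\{b,c,d,e\})$.

*Case 2: $q_d\ge\delta>q_e$.* From $1+\delta\ge3\delta+q_e$ we get $q_e<1/3$. Put $\theta=\sqrt6-2$ and $y=q_e-\theta\delta$. Then $0<y\le(1-\theta)q_e$, so
$$y^2\le(1-\theta)^2\delta/3=(1-2\theta)\delta.$$
By (5),
$$\phi(\{b,c,d\})+2q_e\le(1-y)^2+2q_e=1+y^2+2\theta\delta\le1+\delta.$$
Use Row$(\{b,c,d\})$.

*Case 3: $q_d<\delta$.* Split suffices if $s_{de}\le\delta(1-s_{bc})$. Since $Q=1+\delta$, this is equivalent to
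$$\sum_{i=b,c}q_i(1-q_i)+\sum_{i=d,e}q_i(1-q_i/\delta)\ge\delta.$$
As $q_c+q_e>\delta$, both $q_b$ and $q_c$ lie in $[q_d,1-q_d]$. In particular $q_d\le1/2$ and $\delta<1$. Also $x(1-x/\delta)$ decreases for $x\ge\delta/2$. The left side is therefore at least $g(q_d)$, where $g(x)=2x(2-x-x/\delta)$.

The function $g$ is concave, and $\delta/2\le q_d\le\min(\delta,1/2)$. It remains to check the endpoints:

- $g(\delta/2)=\delta(3-\delta)/2\ge\delta$.
- If $\delta\le1/2$, then $g(\delta)=2\delta(1-\delta)\ge\delta$.
- If $1/2\le\delta\le1$, then $g(1/2)=3/2-1/(2\delta)\ge\delta$. ∎

**Theorem 3.3 (Fit):** For $p\in\{4,5\}$, some form of value $M$ fits in the unit square.

*Proof:* Take a form of value $M$.

*Whole.* Every square has $q_i\le1/2$, since otherwise Row$(\{i\})$ has a smaller value. Put the squares in different corners.

*Row$(\{b\})$.* We may assume $s_a\ge s_b$, so the host's strip has height at least $1/2$. By (6), the sides of the two largest squares sum to at most $1/2$. All the squares fit side by side.

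*Row$(\{b,c\})$.* By (6), the side $q$ of the largest square satisfies $s_{bc}+2q\le1$. There are at most two squares, and they fit side by side.

*Row$(\{b,c,d\})$.* Label so that $h_b\ge h_c=h_d$. Then $h_c\ge s_{cd}$ and $\phi=h_b+h_c$. For $p=4$, (6) gives $h_b\le1$. For $p=5$, it gives $h_b+s_{cd}+2q_e\le1+s_{cde}$, and so $h_b+q_e\le1$.

*Stack.* The best parameter is $H=\max(s_b+s(J),\sqrt{\phi(J)})$, and $M<5$ forces $\phi(J)<1$. Hence $H<1$, and each width is at most $\phi(J)/H<1$. If there is a square $e$, then $J=\{c,d\}$ and $\phi(J)/H\ge s_{cd}$. As in the previous case, $H+q_e\le1$.

*Row$(\{b,c,d,e\})$, Tower and Notch.* Let $t$ be the least height in the Row, or the height so named in the other two forms. The value is $2-t+\sum_{i\ne a}(w_i+h_i)$, where $w_i,h_i$ are the dimensions of a rectangle enclosing $i$. Thus $M\ge2+2Q-t$, and Theorem 3.2 gives $M\le4+t$. In each form the value is at least $3+t$ plus the height of the drawing. That height is therefore at most 1.

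*Plinth.* Let $h_d\ge h_e$. Since $h_e+w_e\ge2q_e$, (6) gives $h_c+h_d\le1$. The constraints give $h_c+h_d+h_e\ge s_{bcd}$, so (6) also gives $w_c\le1$.

*Two-Two with a square $e$.* We may take the host to be the fastest of the other four processors. By (6), $2q_e\le s_{cde}\le2s_{ae}$. The host's rectangle has area $s_{ae}$, so both of its sides are at least $s_{ae}\ge q_e$.

The remaining forms always fit. ∎

**Theorem 3.4 (Band):** Consider a counterexample with $w_a=1$. Put $t=1-h_a$ and $W=\sum_{i\ne a}w_i$. Then no other processor has width 1, and
$$t>0,\qquad W<2,\qquad C<4+t.$$
Moreover, some processor lies in every row that avoids $a$.

*Proof:* Suppose $k$ processors have width 1, and let $R$ be the set of the others. A row containing a member of $R$ contains at least two processors. Such rows have total thickness at least $s(R)$, so $\sum h_i\ge1+s(R)$.

Let $k\ge2$. If every row contains a processor of width 1, then $C\ge k+1+2\sum_Rq_i$. For $k=2$ this is the value of a Row, and for $k\ge3$ it is at least $M$ by (6). Otherwise $\sum w_i\ge k+1$, so $C\ge k+2+s(R)\ge M$ by (6). Hence $k=1$.

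If $W\ge2$, then $C\ge4+\sigma\ge M$. So $W<2$. By (2), $C\ge2+2Q-t$. Comparison with Whole gives $t>0$. The bound $C<4+t$ follows from (6) for $p=4$, and from $C<3+Q$ for $p=5$.

Since $t>0$, every column contains a processor other than $a$. Since $W<2$, some column contains exactly one. Every row avoiding $a$ meets that column in this processor. ∎

The rows avoiding $a$ form the *band*. They need not be adjacent. Let $K$ be the set of processors lying in every band row, and let $b$ be a widest member of $K$. Put $u=1-w_b>0$ and $\eta_b=h_b-t\ge0$. Then
$$C=3+\eta_b-u+\sum_{i\ne a,b}(w_i+h_i). \tag{8}$$
Call a processor $i\ne a,b$ *wide* if $w_i\ge u$. In each band row, the processors other than $b$ have total width at least $u$.

**Theorem 3.5 (Row):** In a counterexample with $w_a=1$, we have $\sum_{i\in K}w_i<1$.

*Proof:* Suppose not. For $i\in K$, let $x_it$ be the area of $i$ in the band. Then $x_i\le w_i$ and $\sum_Kx_i\le1$. Increase the $x_i$, keeping $x_i\le w_i$, until their sum is 1.

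With $\eta_i=h_i-t$ we have $s_i\le x_it+w_i\eta_i$. Equivalently,
$$\frac{s_i}{h_i}\le x_i+(w_i-x_i)\frac{\eta_i}{h_i}.$$
Put $G=\sum_Kh_i-t$. Since $3+G\le C<4+t$, we have $G\eta_i\le(1+t)\eta_i\le h_i$. Substituting the heights in (3) gives
$$\phi(K)\le G\sum_K\frac{s_i}{h_i}\le G+\sum_Kw_i-1.$$
The host and the members of $K$ contribute $2+G+\sum_Kw_i\ge3+\phi(K)$ to the cost. By (2), $C$ is at least the value of Row$(K)$, a contradiction. ∎

**Theorem 3.6 (Stack):** In a counterexample with $w_a=1$, some band row contains no wide processor.

*Proof:* Suppose not. Let $J$ be the set of wide processors, and put $H=\eta_b+\sum_Jh_i$. The rows containing $b$ or a member of $J$ have total thickness at most $H$. Hence $H\ge s_b+s(J)$.

Substituting the widths in (3) gives $\phi(J)\le(\sum_Jw_i-u)H$. By (8) and (2),
$$C\ge3+H+\phi(J)/H+2\sum_{i\notin J\cup\{a,b\}}q_i.$$
For $|J|\ge2$ this is the value of a Stack. For $|J|=1$ it is at least the value of Row$(J\cup\{b\})$. Both contradict $C<M$. ∎

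## IV. FOUR PROCESSORS

*Proof of Theorem 3.1 for $p=4$:* A counterexample has $C<4$, so some row or column contains a single processor. After transposing, we may assume $w_a=1$.

By Theorem 3.6, some band row has no wide processor. It must contain both $c$ and $d$, so neither is wide. Every band row then contains $b,c,d$, which contradicts Theorem 3.5. Thus every partition has $C\ge M$, and Theorem 3.3 supplies one with equality. ∎

**Theorem 4.1 (Four Processors):** Let $z=s_3+s_4$ and $\sigma=s_2+z$. The minimum cost for four processors is the least of the expressions in Table I, where the Step is included only if $s_2>z$. Each expression is the unique least one for some speeds.

| Shape | Cost | Example speeds | Optimum | Next best |
|---|---|---|---|---|
| Square-Corner | $2+2(q_2+q_3+q_4)$ | 97:1:1:1 | 2.600 | 3.060 |
| Straight-Line, two squares | $3+2(q_3+q_4)$ | 50:48:1:1 | 3.400 | 3.540 |
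| Block-Rectangle, one square | $3+s_2+s_3+2q_4$ | 59:20:20:1 | 3.600 | 3.820 |
| Flat Row | $3+2\sigma$ | 7:1:1:1 | 3.600 | 3.832 |
| Step | $3+(q_2+\sqrt z)^2$ | 78:16:3:3 | 3.416 | 3.440 |
| Stack | $3+\sigma+z/\sigma$ | 60:34:3:3 | 3.550 | 3.686 |
| Two-Two | $4$ | 1:1:1:1 | 4.000 | 4.417 |

*Table I. Optimal shapes for four processors. The Step is the Row drawn in Figure 1.*

*Proof:* We evaluate $M$. For Whole, Row$(\{b\})$ and Row$(\{b,c,d\})$, monotonicity shows that the slowest processors should appear in the formula. For Row$(\{b,c\})$, the host is again the fastest. The slowest takes the square, since $2q-q^2$ increases on $[0,1]$.

By (4), $\phi(\{2,3,4\})$ equals $2\sigma$ if $s_2\le z$. Otherwise it equals $(q_2+\sqrt z)^2\le2\sigma$.

For the Stack, $\min_{H\ge s_{bcd}}(H+s_{cd}/H)$ is nondecreasing in $s_{bcd}$ and $s_{cd}$. We may therefore take these to be $\sigma$ and $z$. If $\sigma\ge\sqrt z$, the best parameter is $H=\sigma$. Otherwise every Stack has value at least $3+2\sqrt z>3+2\sigma$, so Stacks do not affect the minimum.

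The last assertion follows by evaluating the expressions at the listed speeds. ∎

## V. FIVE PROCESSORS

Here $M$ may exceed 4, so averaging no longer supplies a processor of full width.

**Theorem 5.1 (Spanning Processor):** In a counterexample for $p=5$, some processor has width 1 or height 1.

*Proof:* Suppose not. Then every row and column contains at least two processors. Call it *crowded* if it contains at least three. Let $\rho$ and $\gamma$ be the total thicknesses of the crowded rows and the crowded columns. Then
$$4+\rho+\gamma\le C<M<5.$$

Form a graph $G_R$ on the processors, with an edge $ij$ whenever some row contains exactly $i$ and $j$. Define $G_C$ in the same way from the columns. Both graphs have edges, and every edge of one meets every edge of the other. No processor $i$ is isolated in both, since that would give $\rho+\gamma\ge h_i+w_i\ge2q_i$, contrary to (6).

One of the graphs is a star, apart from isolated vertices. Indeed, if $G_R$ is not a star, it is a triangle or has two disjoint edges.

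- If it is a triangle, all edges of $G_C$ lie in that triangle. Two processors are then isolated in both graphs, which is impossible.
- If it has disjoint edges $ab$ and $cd$, then $e$ is isolated in $G_C$. So $G_R$ has an edge at $e$, say $ae$. Every edge of $G_C$ then contains $a$.

After transposing, let $G_R$ be a star with centre $a$.

*One leaf $b$.* Processors $c,d,e$ occur only in crowded rows. Thus $\rho\ge s_{cde}$, contrary to (6).

*Two leaves $b,c$.* Processors $d,e$ occur only in crowded rows. An uncrowded column containing $d$ or $e$ meets both edges $ab$ and $ac$, so its other processor is $a$. These columns have total thickness at most $m=s_{ade}$. Hence $s_{de}\le\rho(m+\gamma)$. Two-Three and Split give $\rho+\gamma<\min(m,s_{de}/m)$. Therefore
$$s_{de}\le\rho(m+\gamma)\le m(\rho+\gamma)<s_{de},$$
which is impossible.

*At least three leaves.* Every edge of $G_C$ contains $a$. By the transposes of the two previous cases, $G_C$ also has at least three leaves. A row avoiding $a$ contains all leaves of $G_C$, and so is crowded. The same holds for columns.

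With $\tau=2-w_a-h_a$, this gives $C\ge4+\tau$. By (2), also $C\ge2+2Q-\tau$. Adding the two, $C\ge3+Q\ge M$ by Theorem 3.2, a contradiction. ∎

For the rest of this section, fix a counterexample with $w_a=1$ and use the notation of (8).

**Theorem 5.2 (Plinth):** No processor is wide.

*Proof:* Suppose $c$ is wide. The row given by Theorem 3.6 must contain both $d$ and $e$. Thus neither is wide, and $\omega=w_d+w_e\ge u$. Since $W<2$ and $w_b+w_c\ge1$, we have $\omega<1$.

The band rows avoiding $c$ contain exactly $b,d,e$. Let $\tau$ be their total thickness. For $i=d,e$, put $h_i'=s_i/w_i$ and $\Delta_i=h_i-h_i'\ge0$, and let $\Delta=\Delta_d+\Delta_e$. Then $\tau\le\min(h_d',h_e')+\Delta$.

The area of $i\in\{d,e\}$ in these rows is at least $s_i-w_i(h_i-\tau)=w_i(\tau-\Delta_i)$. The area of $b$ in them is therefore at most
$$(1-\omega)\tau+\omega\Delta\le(1-\omega)\min(h_d',h_e')+\Delta.$$
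All other cells of $b$ and $c$ lie in rows of total thickness at most $h_c+\eta_b$.

It follows that $h_c'=h_c+\eta_b+\Delta$, $h_d'$ and $h_e'$ are admissible parameters for a Plinth. Its value is at most
$$3+\eta_b+h_c+h_d+h_e+\max(w_c,\omega).$$
Since $\max(w_c,\omega)\le w_c+\omega-u$, this is at most $C$ by (8), a contradiction. ∎

Every band row therefore contains at least two of $c,d,e$.

**Theorem 5.3 (Tower and Notch):** $|K|\ne2$.

*Proof:* Suppose $K=\{b,c\}$, and label so that $w_d\ge w_e$. Some band row contains exactly $b,c,d$, and another contains exactly $b,c,e$. Hence $V=w_b+w_c+w_e\ge1$. No processor is wide and $w_c\le w_b$, so
$$w_i+w_j<1\qquad\text{for }i\in\{b,c\},\ j\notin\{a,i\}. \tag{9}$$

Let $\tau_d$ be the thickness of the band rows containing $d$. Put $\tau_e=t-\tau_d$, $\tau_b=\tau_c=t$ and $\eta_i=h_i-\tau_i$. All $\tau_i$ are positive and all $\eta_i$ are nonnegative. With sums over $b,c,d,e$,
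$$C=2+V+w_d+2t+\sum\eta_i,\qquad s_i\le w_i(\tau_i+\eta_i),\qquad \sigma\le t+\sum w_i\eta_i. \tag{10}$$

From here on we use only these numerical relations and $C<4+t$. Suppose $\eta_i,\eta_j>0$ for a pair as in (9). Subtract $\varepsilon=\min(\eta_i,\eta_j)$ from both, and add $\varepsilon$ to $t$, $\tau_b$ and $\tau_c$. Add it also to $\tau_e$ if $j=e$, and to $\tau_d$ otherwise.

By (9), this step preserves (10). It also preserves $\tau_d+\tau_e=t$ and $C<4+t$. Each step makes another $\eta_i$ vanish. Exchanging $b$ and $c$ if necessary, we reach one of two cases.

*Case 1: $\eta_b=\eta_c=0$.* Put $w=w_d$ and $h=t+\eta_d+\eta_e$. Then $C\ge3+w+t+h$, so $w+h<1$. By (10),
$$v:=s_{de}/h\le w,\qquad \sigma\le t+w(h-t)\le h.$$
Since $h-t<1-v$,
$$s_{bc}=\sigma-vh\le t(1-v)+(w-v)(h-t)\le(1-v)(t+w-v).$$
The Tower with parameter $h$ thus has value at most $3+h+t+w\le C$.

*Case 2: only $\eta=\eta_b$ is positive.* Now
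$$C=2+(w_b+\eta)+\sum_{i=c,d,e}(w_i+\tau_i)\ge2+(w_b+\eta)+2(q_c+q_d+q_e).$$
Comparison with Row$(\{b\})$ gives $w_b+\eta<1$. Also $s_{de}\le w_dt$. If $t\ge\sigma$, then (7) with $h=t$ gives $M\le C$. So assume $0<\sigma-t\le w_b\eta$.

Put $v_i=s_i/\tau_i\le w_i$ for $i=c,d,e$, and $v_b=1-v_c-\min(v_d,v_e)$. Then $w_b\le v_b+V-1$.

If $v_b\ge\eta$, then $(\sigma-t)/v_b\le\eta+V-1$. Take the Notch with heights $\tau_d,\tau_e$, exchanging the names $d,e$ if needed. It is admissible by (9), and its value is at most $3+2t+w_d+\eta+V-1=C$.

If $v_b<\eta$, then
$$V-1+\eta\ge\max(w_b,\eta)\ge2w_b\eta\ge2(\sigma-t),$$
where the middle step uses $\min(w_b,\eta)<1/2$. Hence $C\ge3+2\sigma+w_d\ge3+2\sigma+s_{de}/\sigma\ge M$ by (7).

Every case contradicts $C<M$. ∎

**Theorem 5.4 (Triangle):** $|K|\ne1$.

*Proof:* Suppose $K=\{b\}$. For each pair from $c,d,e$, some band row consists of $b$ and that pair. A column avoiding $b$ meets all three such rows, so it contains at least two of $c,d,e$. Therefore
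$$x:=\tfrac12(h_c+h_d+h_e)\ge t,\qquad y:=\tfrac12(w_c+w_d+w_e)\ge u.$$
By (8), and because $c,d,e$ are narrower than $u$,
$$C\ge3+\eta_b+2x+y,\qquad\sigma\le t+w_b\eta_b+2u(x-t). \tag{11}$$

*Case 1: $u>1/2$.* Put $\eta=\eta_b+2(x-t)$. Then $\sigma\le t+u\eta$ and $C\ge3+2t+u+\eta$. From $C<4+t$ we get $\eta<1/2$, and so $u+\eta\ge\frac12+2u\eta$. Hence $C\ge3+2\sigma+\frac12$.

Apply (7) with $h=\sigma$, placing the two slowest processors other than $a$ in the pile. It gives $M\le3+2\sigma+\frac12\le C$.

*Case 2: $u\le1/2$.* Put $H=\eta_b+x$. By (11), $H\ge\sigma$ and $C\ge3+H+x+y$.

Label so that $q_c\ge q_d\ge q_e$, and put $S=q_c+q_d+q_e$. Cauchy–Schwarz and (2) give $S^2\le4xy$. Therefore
$$S\le x+y,\qquad s_{de}\le q_d(q_c+q_e)\le S^2/4\le xy.$$

- If $H\ge q_c+q_e$, use Stack$(b;\{c,d\})$ with parameter $H$. The bound $s_{de}\le q_d(q_c+q_e)$ rearranges to $s_{cd}\le(q_c+q_e)(S-2q_e)$. The value $3+H+s_{cd}/H+2q_e$ is thus at most $3+H+S$.
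- If $q_d\le H\le q_c+q_e$, then $H+s_{de}/H\le H+q_d(q_c+q_e)/H\le S$. Use (7) with $h=H$.
- If $H<q_d$, then $x\le H<\sqrt{s_{de}}$. So $H+s_{de}/H\le x+s_{de}/x\le x+y$. Use (7) again.

In all three cases $M\le3+H+x+y\le C$, a contradiction. ∎

*Proof of Theorem 3.1 for $p=5$:* By Theorem 5.1, a counterexample may be assumed to have $w_a=1$. Theorems 3.4, 5.3 and 5.4 give $|K|\ge3$.

If $|K|=4$, every band row consists of $K$. If $|K|=3$, a band row avoiding the remaining processor consists of $K$. Either way $\sum_Kw_i\ge1$, contrary to Theorem 3.5. Thus every partition has $C\ge M$, and Theorem 3.3 supplies one with equality. ∎

## VI. ARBITRARY NUMBERS OF PROCESSORS

For any $p\ge2$, the Square-Corner and the Straight-Line extend to Whole and Row$(\{2\})$, with processor 1 as host. The smaller of their values is
$$m=\min\Big(2+2\sum_{i\ge2}q_i,\ \ 3+2\sum_{i\ge3}q_i\Big).$$

Section VIII of [1] proposes the Square-Corner whenever all speed ratios with the fastest processor exceed 3 and the sides of the squares sum to at most 1. That condition is not sufficient for (1). At speeds 7:1:1:1 it holds, but the Square-Corner costs 3.897 and the optimum is 3.6. The following condition is sufficient, and it always holds for $p=2$.

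**Theorem 6.1 (Two Shapes):** If $m\le6-2\sqrt2$, then the minimum cost is $m$. For every $p\ge3$, the constant cannot be increased.

*Proof:* The value $m$ is attained. In Whole the sides sum to less than 1, so the squares fit along the diagonal. In the Row they sum to less than $1/2$, so the squares fit in the host's strip.

Now take a partition with $C<3+\varepsilon$, where $\varepsilon=3-2\sqrt2$. We show that $C\ge m$. Since $C<4$, we may assume $w_a=1$.

If another processor $b$ has width 1, every row contains $a$ or $b$, since otherwise $\sum w_i\ge3$ and $C\ge4$. Then $C\ge3+2\sum_{i\ne a,b}q_i\ge m$. If $h_a=1$, then $C\ge2+2Q\ge m$.

Otherwise $t=1-h_a>0$, and every row avoiding $a$ has at least two processors. Hence $W=\sum_{i\ne a}w_i\ge1$ and $B=\sum_{i\ne a}h_i\ge2t$. So
$$C=2+W+B-t\ge3+B/2,$$
which gives $B<2\varepsilon$ and $t<\varepsilon$. Consequently
$$(\sqrt W-\sqrt B)^2>(1-\sqrt{2\varepsilon})^2=\varepsilon>t.$$
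By Cauchy–Schwarz, $C>2+2\sqrt{WB}\ge2+2Q\ge m$.

For sharpness, take $q_2=q_3=q$ slightly above $1-1/\sqrt2$, and let any further processors be very slow. Then $m$ is arbitrarily close to $6-2\sqrt2$. But Row$(\{2,3\})$ fits and is cheaper, because $3+2q^2<2+4q$. ∎

**Theorem 6.2 (Finite Grid):** For every $p\ge2$ and all speeds, the minimum cost is attained by a partition with at most $p$ rows and $p$ columns. For some speeds, every optimal partition has at least $p$ rows and $p$ columns.

*Proof:* We use the standard bound on the support of a basic solution of a linear program. Take any partition. Let row $r$ contain $n_r$ processors, and let $\ell_r\in\mathbb R^p$ list the lengths that the processors occupy in it. Consider the program
$$\text{minimize }\sum_rn_rx_r\quad\text{subject to}\quad\sum_rx_r\ell_r=(s_1,\dots,s_p),\quad x\ge0.$$
The present row thicknesses are feasible, and the constraints imply $\sum x_r=1$. A basic optimal solution has at most $p$ positive entries. Use these as the new thicknesses and delete the other rows.

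The sum of the heights does not increase, and no column gains a processor. Repeating the step for columns gives at most $p$ rows and $p$ columns at no greater cost.

There are finitely many assignments of such grids. For each, the nonnegative thicknesses giving the right areas form a compact set. Counting the assigned processors in each row and column gives a linear function of the thicknesses. This function equals the cost when all thicknesses are positive, and bounds it from above otherwise. The minimum cost is therefore attained.

Finally, choose $q_2,\dots,q_p$ with sum below $1/2$, such that $1,q_2,\dots,q_p$ are linearly independent over $\mathbb Q$. By Theorem 6.1, the optimum is $2+2\sum_{i\ge2}q_i<3$. The proof of that theorem shows that a cost below 3 forces $w_a=h_a=1$ for some $a$. Optimality and (2) then force $a=1$ and $w_i=h_i=q_i$ for $i\ge2$.

Each of the $p$ independent numbers is thus a sum of row thicknesses, so there are at least $p$ rows. The same holds for columns. ∎

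## VII. CONCLUSIONS AND FUTURE WORK

For identically partitioned square matrices, we have determined the minimum total volume of communication on four and five processors of any speeds. With four processors it suffices to compare seven expressions. With five it suffices to minimize over thirteen forms, although we do not claim that all thirteen are needed.

For six or more processors, Theorem 6.2 gives a finite list of patterns, but a short explicit list remains open. We have not treated parallel communication, overlap of communication with computation, unequal links or rectangular matrices, and we report no timing experiments.

## REFERENCES

[1] A. DeFlumere, A. Lastovetsky, and B. A. Becker, "Partitioning for parallel matrix-matrix multiplication with heterogeneous processors: The optimal solution," in *IPDPS Workshops*, 2012.

[2] A. Kalinov and A. Lastovetsky, "Heterogeneous distribution of computations solving linear algebra problems on networks of heterogeneous computers," *Journal of Parallel and Distributed Computing*, vol. 61, pp. 520–535, 2001.

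[3] O. Beaumont, V. Boudet, F. Rastello, and Y. Robert, "Matrix multiplication on heterogeneous platforms," *IEEE Transactions on Parallel and Distributed Systems*, vol. 12, no. 10, pp. 1033–1051, 2001.

[4] B. A. Becker and A. Lastovetsky, "Matrix multiplication on two interconnected processors," in *IEEE Cluster*, 2006.

[5] A. DeFlumere and A. Lastovetsky, "Optimal data partitioning shape for matrix multiplication on three fully connected heterogeneous processors," in *Euro-Par Workshops*, 2014.

[6] O. Beaumont, B. A. Becker, A. DeFlumere, L. Eyraud-Dubois, T. Lambert, and A. Lastovetsky, "Recent advances in matrix partitioning for parallel computing on heterogeneous platforms," *IEEE Transactions on Parallel and Distributed Systems*, vol. 30, no. 1, 2019.

[7] H. Nagamochi and Y. Abe, "An approximation algorithm for dissecting a rectangle into rectangles with specified areas," *Discrete Applied Mathematics*, vol. 155, no. 4, 2007.

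[8] O. Beaumont, L. Eyraud-Dubois, and T. Lambert, "A new approximation algorithm for matrix partitioning in presence of strongly heterogeneous processors," in *IPDPS*, 2016.
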